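# Asynchronous discontinuous Hamiltonian Monte Carlo: dimension-free acceleration for discontinuous densities and ordinal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate-wise integrator of discontinuous Hamiltonian Monte Carlo is known to be reversible and volume-preserving for piecewise smooth potentials. We extend these properties to all Borel potentials and, with an asynchronous order of updates, strengthen them to a quantitative convergence theorem. Consider a $d$-dimensional log-concave target with condition number $\kappa$, and perturb its potential by an arbitrary Borel function of oscillation $\rho\le1$. The sampler relaxes in $O\{d(\kappa^{3/4}+\rho^{1/4}\kappa)\}$ conditional density evaluations, whereas random-scan Gibbs can require order $d\kappa$ updates. The result extends to ordinal parameters under a condition on the grid spacing that is sharp up to a logarithm.

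## 1. Introduction

Hamiltonian Monte Carlo uses momentum to suppress random-walk behaviour, but its usual integrator needs a differentiable target. Nishimura et al. (2020) removed this requirement by combining a Laplace momentum with coordinate-wise updates that conserve energy exactly. Their main theorem states that, for a piecewise smooth potential, the integrator is reversible and volume-preserving outside a null set. The resulting Markov chain therefore satisfies detailed balance.

That theorem gives no rate of convergence. The accompanying comparison with Metropolis-within-Gibbs rests on the latter being a special case, and so does not establish any gain from momentum. On smooth strongly log-concave targets, random-scan Gibbs and Metropolis-within-Gibbs relax in $O(d\kappa)$ updates (Ascolani et al., 2024; Secchi & Zanella, 2025). For persistent Metropolis chains, the bound of Dubail (2026) improves on the reversible one only by a constant at the standard proposal scale. For a related dynamics on discrete spaces, Barboni et al. (2026) prove exponential convergence and exhibit ballistic behaviour in scaling limits.

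This article shows that the same coordinate-wise update, under a different schedule, has a cost linear in $d$ and sublinear in $\kappa$. The bound allows rectangular constraints and a rough term in the potential. The rough term may be discontinuous everywhere, and its permitted size does not shrink with the dimension.

For smooth targets, Chen et al. (2026) and Yuan et al. (2026) sample from a warm start with $\tilde O(\kappa^{1/2}d^{1/4})$ gradients, or $\tilde O(\kappa^{1/2}d^{5/4})$ partial derivatives. Our count $d\kappa^{3/4}$ is smaller when $\kappa<d$ and involves no derivatives. A dimension-free ballistic sampler for conditionally conjugate models is given in arXiv:2612.45195. We know of no earlier bound linear in $d$ and sublinear in $\kappa$ for the rough targets treated here. We do not claim that the exponent $3/4$ is optimal, and our rate is not proved for the original schedule of synchronous sweeps.

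Several ingredients are borrowed. Separate clocks appear in the asynchronous integrators of Lew et al. (2003), and exponential path lengths in Bou-Rabee & Sanz-Serna (2017). Viewing a Metropolis step as a measure-preserving map at a fixed slice level follows Murray & Elliott (2012) and Neal (2020). The leading term of our test function comes from $L^2$ hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023), and its correction is a perturbed test function in the sense of Papanicolaou et al. (1977). The main new work is to control momentum flips and roughness uniformly in the dimension.

## 2. Integrator for discontinuous targets via asynchronous updates

### 2.1. Review of the coordinate-wise integrator

Let $\pi\propto e^{-U}$ be a probability density, with $U:\mathbb R^d\to(-\infty,\infty]$ Borel. The momentum $p$ has independent standard Laplace coordinates, so the Hamiltonian is $H=U(\theta)+\sum_j|p_j|$. The phase space consists of the points with $U(\theta)<\infty$ and all $p_j\ne0$. Let $R$ denote the flip $p\mapsto-p$.

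The update $\Psi_{j,\epsilon}$ is Algorithm 1 of Nishimura et al. (2020) with unit mass, where we allow any $\epsilon\in\mathbb R$. It computes
$$\theta^*=\theta+\epsilon\,\mathrm{sign}(p_j)e_j,\qquad \Delta U=U(\theta^*)-U(\theta).$$
If $|p_j|>\Delta U$, it moves to $\theta^*$ and subtracts $\Delta U$ from $|p_j|$, keeping the sign. Otherwise it replaces $p_j$ by $-p_j$. We count each call as one conditional density evaluation.

### 2.2. Scheduling the updates via stopwatches

With independent stepsizes, the total times integrated along different coordinates drift apart. We counter this by giving each coordinate a stopwatch $a_j$ that determines its next stepsize.

**Algorithm 1.** One iteration, with parameters $\tau,h,\gamma>0$.

1. Draw $p$, an exponential duration with mean $\tau$, and exponential variables $a_1,\dots,a_d$ with mean $h$, all independently.
2. For that duration, let every $a_j$ increase at unit speed. Build a list from the following independent Poisson events for each $j$, using a fresh $u\sim\mathrm{Unif}(0,1)$ each time.
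   - At rate $1/h$, append $\Psi_{j,ua_j}$ and $\Psi_{j,(1-u)a_j}$, then reset $a_j$ to zero.
   - At rate $\gamma$, draw a fair sign $s$ and append $\Psi_{j,sua_j}$ and $\Psi_{j,s(1-u)a_j}$, leaving $a_j$ unchanged.
3. With probability $1/2$, reverse the list. Apply its entries in order to $(\theta,p)$ and return the position.

The random cut $u$ centres the error made at a momentum flip. The events of rate $\gamma$ supply a small amount of randomness that our proof needs. The list does not depend on $(\theta,p)$, and there is no final acceptance step. We write $P$ for the transition kernel and $\mathcal E(f)=\pi\{f(f-Pf)\}$ for its Dirichlet form.

## 3. Theoretical properties of the asynchronous sampler

### 3.1. Reversibility for arbitrary potentials

Validity needs no regularity of the target.

**Theorem 1.** *For every Borel potential, $\Psi_{j,\epsilon}$ is a bijection of the phase space that preserves volume and $H$, and*
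$$\Psi_{j,\epsilon}^{-1}=R\circ\Psi_{j,\epsilon}\circ R=\Psi_{j,-\epsilon}.$$
*The kernel $P$ is reversible with respect to $\pi$ and positive semidefinite.*

This extension is elementary and serves as the basis for our main result, Theorem 2. Proofs are in the supplement. Throughout, $c$ and $C$ denote positive universal constants.

### 3.2. Spectral gap on discontinuous targets

We consider potentials of the form
$$U=U_0+U_1,\qquad U_0(\theta)=V(\theta)+\sum_jW_j(\theta_j),\qquad 0\le U_1\le\rho\le1. \tag{1}$$
Here $V$ is convex and each $\partial_jV$ is $\Lambda$-Lipschitz on $\mathbb R^d$. The $W_j$ are convex and lower semicontinuous, and may take the value $+\infty$. The function $U_1$ is only assumed to be Borel. The algorithm evaluates $U$ and does not need this decomposition.

Suppose that $\pi_0\propto e^{-U_0}$ is a probability density satisfying the Poincaré inequality $\mathrm{var}_{\pi_0}\varphi\le\sigma^2\pi_0(|\nabla\varphi|^2)$, and let $\kappa\ge\max(1,\Lambda\sigma^2)$. If $mI\preceq\nabla^2V\preceq LI$, one may take $\sigma^2=1/m$ and $\kappa=L/m$. We tune the sampler by
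$$K=\min(\kappa,1/\rho),\qquad \tau=\sigma(K/\kappa)^{1/2},\qquad h=\tau K^{-3/4},\qquad \gamma=K^{1/2}/\tau. \tag{2}$$
Let $s_j(\theta_{-j})$ be the conditional standard deviation of $\theta_j$ under $\pi_0$. The quantity
$$\beta=\sum_j\pi_0(s_j<h)$$
measures how often a conditional is narrower than the mean stepsize.

**Theorem 2.** *Under (1) and (2), an iteration of Algorithm 1 uses at most $4dK^{3/4}$ evaluations on average, and every bounded Borel function $f$ satisfies*
$$\mathrm{var}_\pi f\le C\frac{\kappa}{K}\left\{\mathcal E(f)+\beta\|f\|_\infty^2\right\}. \tag{3}$$
*If $\beta=0$, the spectral gap of $P$ is at least $cK/\kappa$, and the expected cost of an iteration divided by the gap is at most*
$$Cd\left(\kappa^{3/4}+\rho^{1/4}\kappa\right).$$

When the $W_j$ vanish, $\beta=0$ automatically, because the Cramér–Rao inequality gives $s_j\ge\Lambda^{-1/2}\ge h$. In general, if all $s_j\ge s>0$, it suffices to take $\kappa\ge\sigma^2/s^2$.

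When $\beta>0$, (3) is a weak Poincaré inequality, which we use as in Andrieu et al. (2022). Suppose the initial law is at most $M\pi$, and let $1+f_n$ be the density relative to $\pi$ after $n$ iterations. Then $\|f_n\|_\infty\le M$, and positivity of $P$ gives $\pi(f_{n+1}^2)\le\pi(f_n^2)-\mathcal E(f_n)$. Hence the chi-squared divergence obeys
$$\pi(f_n^2)\le Me^{-cnK/\kappa}+C\kappa\beta M^2. \tag{4}$$

### 3.3. Comparison with Metropolis-within-Gibbs

The published Gibbs bounds use a coordinate-wise condition number, which can be smaller than our $\kappa$. The improvement is nonetheless real. Take the stationary Gaussian autoregression with unit variance and coefficient $\alpha$ that Nishimura et al. (2020) study numerically. Let $\sigma^2$ be its largest covariance eigenvalue, with unit eigenvector $\xi$. We can take $\Lambda=6^{1/2}/(1-\alpha^2)$ and $\kappa=\Lambda\sigma^2$, and every conditional variance is at most $1-\alpha^2$.

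For $f=\xi^{\mathsf T}\theta$, any $\pi$-invariant update of $\theta_j$ has Dirichlet form at most $2\xi_j^2(1-\alpha^2)$. Every uniform random-scan Gibbs or Metropolis-within-Gibbs sampler therefore has gap at most $5/(d\kappa)$, however it is tuned. Algorithm 1 is more efficient by a factor of at least $c\kappa^{1/4}$.

### 3.4. Ordinal parameters and the critical grid spacing

Suppose that some or all coordinates are restricted to $\eta\mathbb Z$, and that the target is proportional to $e^{-V}$ with respect to counting measure in those coordinates. The embedding of Nishimura et al. (2020) gives the potential $V([\theta])$, where $[\theta]$ rounds the ordinal coordinates to the nearest grid point.

**Corollary 1.** *Let $V$ be convex with $L$-Lipschitz gradient, let $\sigma^2$ be a Poincaré constant of $\pi_0\propto e^{-V}$, and put $\kappa=\max(1,L\sigma^2)$. Given $M\ge1$ and $\zeta\in(0,1)$, suppose that*
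$$\rho=C_0\,\eta(Ld)^{1/2}\log(2d\kappa M/\zeta)\le1,$$
*where $C_0$ is a large universal constant. From any initial law at most $M$ times the embedded target, Algorithm 1 tuned by (2) reaches chi-squared divergence $\zeta$ using on average at most*
$$Cd(\kappa^{3/4}+\rho^{1/4}\kappa)\log(2M/\zeta)$$
*evaluations.*

The scale $\eta\asymp(Ld)^{-1/2}$ is a barrier for coordinate-wise samplers in general.

**Proposition 1.** *For every $d$ and $\eta\le1$, there is a smooth $V$ with $I/2\preceq\nabla^2V\preceq3I/2$ such that the target $\pi\propto e^{-V}$ on $\eta\mathbb Z^d$ has the following property. Consider a sampler that changes one coordinate at a time, in an order independent of the state, and whose position has law $\pi$ after every update if it does initially. From some initial law at most $2\pi$, its total variation distance to $\pi$ after $n$ updates is at least $1/2-C(n+1)e^{-cd\eta^2}$.*

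# Supplement

We write $A\lesssim B$ for $A\le CB$.

## S1. Proof of Theorem 1

Replace $p_j$ by its sign $v$ and the energy $E=U(\theta)+|p_j|$. By Fubini's theorem, this change of variables preserves volume. The update preserves $E$, and accepts exactly when the proposal lies in the slice $\{U<E\}$.

Let $R_j$ flip $p_j$ alone. For fixed $E$ and $\theta_{-j}$, the map $R_j\circ\Psi_{j,\epsilon}$ exchanges $(x,+)$ with $(x+\epsilon,-)$ whenever both positions lie in the slice, and fixes every other point. It is therefore a measure-preserving involution. The remaining momenta play no role, and $R_j\circ\Psi_{j,\epsilon}\circ R_j=\Psi_{j,-\epsilon}$ by definition. This proves the claims about $\Psi_{j,\epsilon}$.

If a list composes to $\Psi$, its reversal composes to $R\circ\Psi^{-1}\circ R$. The two position kernels are thus adjoint in $L^2(\pi)$, and $P$ is reversible.

Now apply each update as soon as it is listed. Then $(\theta,p,a)$ is a Markov process. The stopwatches are autonomous and stationary, and given all events so far, $(\theta,p)$ has undergone a measure-preserving map. Hence the product of $e^{-U}d\theta$, the Laplace law of $p$ and the exponential law of $a$ is invariant. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to this measure, with $u$ also averaged whenever it appears.

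Put $T_j=\Psi_{j,(1-u)a_j}\circ\Psi_{j,ua_j}$, with the convention that $T_j$ leaves $a$ unchanged. The process defines a strongly continuous contraction semigroup on $L^2$, with generator $\mathcal L=\sum_j(\mathcal L_j-\gamma\mathcal S_j)$, where
$$\mathcal L_jG=\partial_{a_j}G+h^{-1}\{\mathbb E_u(G|_{a_j=0})\circ T_j-G\},\qquad \mathcal S_jG=G-\tfrac12\mathbb E_u(G\circ T_j+G\circ T_j^{-1}).$$
Since the duration is exponential, $\int fPf\,e^{-U}=\langle f,(1-\tau\mathcal L)^{-1}f\rangle$. This is nonnegative because $\mathcal L$ is dissipative. ∎

## S2. Proof of Theorem 2 when the convex part is smooth

### S2.1. Normalization and dissipation

The expected list length is $2d\tau(h^{-1}+\gamma)\le4dK^{3/4}$. Bounded functions are dense in $L^2(\pi)$, so only (3) needs proof. Rescale position and time so that $\tau=1$. Then $\sigma^2=\kappa/K\ge1$ and
$$\Lambda\le K,\qquad \rho\le K^{-1}\le h\le\gamma^{-1}\le1,\qquad h^2K^2=\gamma,\qquad \gamma h^2K=h^2K^{3/2}=1. \tag{S1}$$
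Normalize $U_0$ so that $\pi_0=e^{-U_0}$, which gives $e^{-1}\pi_0\le e^{-U}\le\pi_0$.

In Sections S2 and S3, assume that $V$ and the $W_j$ are smooth, with $W_j''>0$. The term $U_1$ remains arbitrary. Put $\beta_j=\pi_0(s_j<h/2)$. Using only (S1), we prove that
$$\mathrm{var}_\pi f\lesssim(1+\sigma_0^2)\Big\{\mathcal E(f)+\sum_j\beta_j\|f\|_\infty^2\Big\} \tag{S2}$$
for any Poincaré constant $\sigma_0^2$ of $\pi_0$. Section S4 removes the smoothness assumption.

Let $X_j(G)$ be the minimum of $\|G-G^+\circ T_j\|$ over functions $G^+$ of $(\theta,p,a_{-j})$. We claim that
$$-\langle G,\mathcal LG\rangle\ge\sum_j\left\{\frac{X_j(G)^2}{2h}+\frac\gamma2\|G\circ T_j-G\|^2\right\}. \tag{S3}$$
Resolvents of bounded functions form a core. Conditioning on the first event shows that such a $G$ is bounded and Lipschitz along the motion of the stopwatches. Dynkin's formula and stationarity give $\int\mathcal L(G^2)=0$. Expanding this identity gives (S3), with $G^+=G|_{a_j=0}$ as a candidate in $X_j$.

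The right side of (S3) equals $\langle G,BG\rangle$ for a bounded self-adjoint operator $B$. Thus $\mathcal L+B$ generates a contraction semigroup, and so does its adjoint. Consequently (S3) also holds for $\mathcal L^*$ on its domain.

Set $F=(1-\mathcal L^*)^{-1}f$, so that $\|F\|_\infty\le\|f\|_\infty$, and let $\delta=\langle f,f-F\rangle\le\mathcal E(f)$. Then
$$\delta=\|f-F\|^2-\langle F,\mathcal L^*F\rangle.$$
Write $\bar F=\mathbb E(F\mid\theta)$, let $F_j^+$ attain $X_j=X_j(F)$, and define
$$Y_j=X_j+\|F\circ T_j-F\|,\qquad Z_j=\|\mathbb E(F\mid\theta,p_j,a_j)-\bar F\|.$$
As $T_j$ preserves the measure, $\|F-F_j^+\|\le Y_j$. The pairs $(p_j,a_j)$ are independent given $\theta$, so $\sum_jZ_j^2\le\|F-\bar F\|^2\le\|F-f\|^2$. Therefore
$$\|F-f\|^2+\sum_j(h^{-1}X_j^2+\gamma Y_j^2+Z_j^2)\lesssim\delta. \tag{S4}$$

### S2.2. A test function corrected for the stopwatches

For $\chi\in C_c^\infty(\mathbb R^d)$, put
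$$w_j=\partial_j\chi,\qquad f_j=w_j\partial_jU_0-\partial_jw_j,\qquad N_j^2=\pi_0(w_j^2+|\nabla w_j|^2+W_j''w_j^2),$$
and let $\tilde f=\sum_jf_j$ and $N^2=\sum_jN_j^2$. Integration by parts gives $\pi_0(|w|^2)=\pi_0(\chi\tilde f)$ and Bochner's identity
$$\pi_0(\tilde f^2)=\pi_0\Big(\sum_j|\nabla w_j|^2+w^{\mathsf T}\nabla^2U_0\,w\Big).$$
The Poincaré inequality and convexity of $V$ then yield
$$N^2\le(1+\sigma_0^2)\pi_0(\tilde f^2). \tag{S5}$$
Let $\psi_j$ be $\partial_jU_0$ clipped to $[-K,K]$, and define
$$\phi_j=\psi_jw_j,\qquad G_j=p_jw_j-(a_j-h)\phi_j,\qquad G=\sum_jG_j.$$

**Lemma S1.** *Fix $j$, drop it from $w,\psi,\phi,W$, and let primes denote $\partial_j$. Then*
$$\pi_0(U_0'^2w^2)\lesssim KN_j^2,\qquad \pi_0\{(U_0'-\psi)^2w^2\}\lesssim N_j^2,$$
$$\pi_0(|U_0'|\phi^2)\lesssim K^{3/2}N_j^2,\qquad \sum_{i\ne j}\pi_0\{(\partial_i\phi)^2\}\lesssim K^2N_j^2.$$
*Moreover, $q=KW''w^2+hK^2(w^2+w'^2)$ satisfies $h\pi_0(q)\lesssim\gamma N_j^2$, and for $x<y$ on a line in direction $j$,*
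$$|\phi(y)-\phi(x)|^2\le4\{1+(y-x)/h\}\int_x^yq. \tag{S6}$$

*Proof.* We use $\pi_0(U_0'\varphi)=\pi_0(\varphi')$ three times. Taking $\varphi=U_0'w^2$ and absorbing the cross term gives $\pi_0(U_0'^2w^2)\le2\pi_0(U_0''w^2)+4\pi_0(w'^2)$, which is the first bound.

Next take $\varphi=(U_0'-\psi)w^2$. We have $(U_0'-\psi)^2\le U_0'(U_0'-\psi)$, and $V''\le U_0'^2/K$ wherever $|U_0'|>K$. The same absorption gives
$$\pi_0\{(U_0'-\psi)^2w^2\}\le2\pi_0(W''w^2)+2K^{-1}\pi_0(U_0'^2w^2)+4\pi_0(w'^2).$$
Finally, $\varphi=\psi|\psi|w^2$ gives
$$\pi_0(|U_0'|\phi^2)\le2K\pi_0\{W''w^2+|\phi|(|w|+|w'|)\},$$
and the third bound follows from the first. The fourth follows from $|\partial_i\phi|\le|w\,\partial_i\partial_jV|+K|\partial_iw|$ and $|\nabla\partial_jV|\le K$.

The bound on $q$ follows from (S1). For (S6), apply Cauchy–Schwarz to
$$|\phi'|\le1_{\{|U_0'|<K\}}W''|w|+K(|w|+|w'|),$$
noting that $\int1_{\{|U_0'|<K\}}W''\le2K$ because $0\le W''\le U_0''$. ∎

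The next estimate is proved in Section S3.

**Proposition S1.** *For every $j$,*
$$|\langle(\mathcal L_j-\gamma\mathcal S_j)G_j,F\rangle+\pi_0(f_j\bar F)|\lesssim N_j\big(h^{-1/2}X_j+\gamma^{1/2}Y_j+Z_j+\beta_j^{1/2}\|f\|_\infty\big).$$

### S2.3. Interactions between coordinates

Let $\mathcal A_i\varphi=\mathbb E_u(\varphi\circ T_i-\varphi\circ T_i^{-1})/2$ and $G_{-i}=G-G_i$. The function $G$ is affine in $a$ and all terms below are square integrable, so $G$ lies in the domain of $\mathcal L$ by Dynkin's formula. We have
$$\mathcal LG=\sum_j(\mathcal L_j-\gamma\mathcal S_j)G_j+\frac1h\sum_{i\ne j}p_j\mathcal A_iw_j-\frac1h\sum_{i\ne j}(a_j-h)\mathcal A_i\phi_j-\Big(\frac1h+\gamma\Big)\sum_i\mathcal S_iG_{-i}. \tag{S7}$$
By orthogonality and Lemma S1, $\|G\|\lesssim N$. Hence $|\langle\mathcal LG,F\rangle|=|\langle G,F-f\rangle|\lesssim N\delta^{1/2}$. We show that the last three sums in (S7) obey the same bound when paired with $F$.

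For a Lipschitz function $\varphi(\theta)$,
$$\|\varphi\circ\Psi_{i,\epsilon}-\varphi\|^2=\int\{\varphi(\theta+\epsilon e_i)-\varphi(\theta)\}^2\min\{e^{-U(\theta)},e^{-U(\theta+\epsilon e_i)}\}\,d\theta.$$
By convexity of $U_0$, the minimum is at most $\pi_0$ at every intermediate point. The integral is thus at most $\epsilon^2\pi_0\{(\partial_i\varphi)^2\}$, and
$$\|\mathcal A_i\varphi\|^2\le\|\varphi\circ T_i-\varphi\|^2\le2h^2\pi_0\{(\partial_i\varphi)^2\}. \tag{S8}$$
Also, $\mathcal A_i\varphi$ depends only on $(\theta,p_i,a_i)$, and it is odd in $p_i$ by Theorem 1 and the symmetry $u\leftrightarrow1-u$.

The function $p_j\mathcal A_iw_j$ is odd in both $p_i$ and $p_j$. These functions are orthogonal to $f$, and to each other for distinct unordered pairs. By (S8), the second sum in (S7) has norm $O(N)$. Pairing it with $F-f$ gives $O(N\delta^{1/2})$.

In the third sum, the terms with a fixed $j$ are mutually orthogonal and orthogonal to $F_j^+$. Their sum has norm $O(hKN_j)=O(\gamma^{1/2}N_j)$. The contribution is therefore $O(\sum_j\gamma^{1/2}N_jY_j)=O(N\delta^{1/2})$.

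For the fourth sum, use
$$2\langle\mathcal S_iG_{-i},F\rangle=\langle G_{-i}\circ T_i-G_{-i},\,F\circ T_i-F\rangle.$$
The variables $p_j$ and $a_j-h$ with $j\ne i$ are independent, centred and unaffected by $T_i$. Thus (S8) gives
$$\sum_i\|G_{-i}\circ T_i-G_{-i}\|^2\lesssim h^2(1+h^2K^2)N^2\lesssim h^2\gamma N^2.$$
By (S4) and $\gamma\le1/h$, the contribution is again $O(N\delta^{1/2})$.

Summing Proposition S1 over $j$ now gives
$$|\pi_0(\tilde f\bar F)|\lesssim N\Big(\delta+\sum_j\beta_j\|f\|_\infty^2\Big)^{1/2}.$$
For smooth $U_0$, the operator $\Delta-\nabla U_0\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Corollary 3.2.2), and its kernel consists of the constants. The functions $\tilde f$ are therefore dense among centred functions in $L^2(\pi_0)$. Together with (S5), this bounds $\mathrm{var}_{\pi_0}\bar F$ by the right side of (S2). Since $\pi\le e\pi_0$ and $\|f-\bar F\|^2\le\delta$, (S2) follows.

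## S3. Error analysis along one coordinate: proof of Proposition S1

### S3.1. Orbits of the reference dynamics

Fix $j$ and drop the index, except from $N_j$, $f_j$, $s_j$ and $\beta_j$. Write $x=\theta_j$ and $v=\mathrm{sign}(p)$. We may integrate $(p_{-j},a_{-j})$ out of $F$ and $F^+$. This commutes with composition by $T$, so the bounds by $X$ and $Y$ persist, and now $\|F-\bar F\|=Z$. Put
$$D=Y+Z+\beta_j^{1/2}\|f\|_\infty.$$

Let $T^0$, $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ be defined with $U_0$ in place of $U$. For fixed $\theta_{-j}$ and $E$, the slice $I_E=\{x:U_0<E\}$ is an interval, of length $\ell$ say. Its two copies, $v=\pm1$, join into a circle of length $2\ell$, which we call an orbit. On it $|p|=E-U_0$. The reference measure is $\frac12e^{-E}dE\,d\theta_{-j}$ times arc length.

The rotation $\Phi^t$ of each orbit solves $\dot x=v$, $\dot p=-U_0'$ and preserves this measure. A reference substep either follows $\Phi$ or leaves $x$ unchanged. In estimates for fixed $a$, we write $c_a$ for a factor $C(1+a/h)^C$. Such factors have bounded expectation.

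**Lemma S2.** *We have $\|\bar F\circ\Phi^t-\bar F\|_0\lesssim(1+|t|/h)D$, and hence $\|\bar F\circ T^0-\bar F\|_0\lesssim D$.*

*Proof.* For an interval $A$, let
$$J(A)=h^{-1}\iint_{x<y,\ x,y\in A}e^{-(y-x)/h}\{\bar F(y)-\bar F(x)\}^2dx\,dy.$$
Restrict to the event that both substeps of $T$ are accepted. Convexity of $U_0$ and $U_1\le1$ give
$$\iint e^{-E}J(I_E)\,dE\,d\theta_{-j}\le e\|\bar F\circ T-\bar F\|^2\le e(Y+2Z)^2. \tag{S9}$$
If $|A|=h/8$ and $c_A$ is the average of $\bar F$ on $A$, then $\int_A(\bar F-c_A)^2\le8eJ(A)$.

By the triangle inequality it suffices to treat $|t|\le h/16$. If $\ell\ge h/8$, cover $I_E$ by subintervals of length $h/8$, overlapping at most three times, so that any two points within $h/16$ share a subinterval. Then
$$\oint(\bar F\circ\Phi^t-\bar F)^2\le8\sum_A\int_A(\bar F-c_A)^2\lesssim J(I_E).$$

It remains to treat shorter orbits. Lines with $s_j<h/2$ contribute at most $4\beta_j\|f\|_\infty^2$ to the squared norm. On any other line, let $U_0$ have minimum $E_0$ at $x_0$, and put $\ell_1=|I_{E_0+1}|$. Convexity gives $U_0-E_0\ge|x-x_0|/\ell_1$ for $|x-x_0|\ge\ell_1$, while $\int e^{E_0-U_0}dx\ge\ell_1/e$. Hence $s_j^2\le11\ell_1^2$, so $\ell_1\ge h/8$.

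All shorter slices therefore lie in a single slice $A\subset I_{E_0+1}$ of length $h/8$. Their total contribution on this line is at most
$$Ce^{-E_0}J(A)\lesssim\int_{E_0+1}^\infty e^{-E}J(I_E)\,dE.$$
Now apply (S9). ∎

### S3.2. Error due to the rough term

Embed the true phase space in the reference one by $p\mapsto p+vU_1$. This preserves $E$, and carries the true measure to the restriction of the reference measure to $\Omega=\{|p|>U_1\}$. From now on, $p$ is the reference momentum. Extend $F$ and $F^+$ by $\bar F$ outside $\Omega$, so that
$$\|F-\bar F\|_0=Z,\qquad\|F-F^+\|_0\le Y.$$
Define
$$g=pw,\qquad G^0=g-(a-h)\phi,\qquad k=G^0|_{a=0}=g+h\phi.$$
In these coordinates the true test function is $G^0-vU_1w$.

Let $\mathcal B$ be the event that $|p|\le\rho$ at the start, the intermediate state or the end of the update $T^0$. Outside $\mathcal B$, the true and reference updates make the same decisions, so $T=T^0$. With Lemma S2, this gives
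$$\|(F-F^+\circ T^0)1_{\mathcal B^c}\|_0\le X,\qquad \|F-F^+\circ T^0\|_0\lesssim D. \tag{S10}$$

The interval $A=I_E\cap[x-a,x+a]$ contains every position reached by $T$, $T^0$ or $\Phi^a$. Define
$$m=h^{-1}\int_A\{(E-U_0)|w'|+|U_0'w|\}\,dy+\sup_A(|\phi|+|w|).$$
For $\varphi\ge0$, we have $\int_A\varphi\le\int_{-a}^a\varphi\circ\Phi^t\,dt$. Lemma S1 and $\sup_A|w|\le|w(x)|+\int_A|w'|$ therefore give $\|m\|_0\le c_aK^{1/2}N_j$ for fixed $a$.

The function $(E-U_0)w$ varies by at most $hm$ on $A$. If $\inf_A(E-U_0)\le\rho$, its absolute value is also at most $hm$, because $\rho\le h$. That condition holds on $\mathcal B$, and whenever $T$ flips the momentum. We draw two conclusions.

First, the true test function changes by at most $C(h+a)m$ under $T$. Hence
$$\gamma|\langle\mathcal SG,F\rangle|\lesssim\gamma hK^{1/2}N_jY=\gamma^{1/2}N_jY. \tag{S11}$$

Second, on $\mathcal B$ we have $|k|\le2hm$ at all points of the orbit with position in $A$. Given $(\theta,v,a,u)$, the update can visit only four positions, so $\mathcal B$ confines $|p|$ to four intervals of length $\rho$. Since $m$ increases with $|p|$, we have $m(s)^2e^{-s}\le\int_s^\infty m(t)^2e^{-t}dt$. Therefore
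$$\|m1_{\mathcal B}\|_0^2\le4\rho\|m\|_0^2\lesssim N_j^2. \tag{S12}$$

Let $\xi=-\phi+h^{-1}(k\circ T^0-G^0)$ be the reference counterpart of $\mathcal L_jG_j$, before averaging over $u$. We claim that
$$|\langle\mathcal L_jG_j,F\rangle-\langle\xi,F\rangle_0|\lesssim N_jD. \tag{S13}$$
On $\Omega$, the true and reference expressions differ in norm by at most $4\|m1_{\mathcal B}\|_0+2\rho h^{-1}\|w\|_0\lesssim N_j$. This proves (S13) with $F-\bar F$ in place of $F$.

For the remaining part, $\mathbb E_a(\phi+G^0/h)=k/h$ and invariance give
$$\langle\xi,\bar F\rangle_0=h^{-1}\langle k\circ T^0,\bar F-\bar F\circ T^0\rangle_0.$$
The same identity holds for the true dynamics on $\Omega$, with $T$ and $k-vU_1w$. Outside $\mathcal B$, the two integrals differ by $O(\rho h^{-1}\|w\|_0D)$. On $\mathcal B$, each is $O(\|m1_{\mathcal B}\|_0D)$. This proves (S13).

### S3.3. Error due to asynchrony

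Along the rotation, $\dot g=|p|w'-U_0'w$. Put $r=\dot g+\phi$, so that $\|r\|_0\lesssim N_j$ by Lemma S1. Direct substitution gives $\mathbb E_u\xi=\dot g+\xi_1+\xi_2$, where
$$\xi_1=\phi\circ\Phi^a-\phi-r+h^{-1}\int_0^a(r\circ\Phi^t-\phi\circ\Phi^t+\phi)\,dt,\qquad \xi_2=h^{-1}(\mathbb E_uk\circ T^0-k\circ\Phi^a).$$
The extended function $F-\bar F$ is still centred given $\theta$. Thus
$$\langle\dot g,F\rangle_0=-\pi_0(f_j\bar F)+\langle|p|w',F-\bar F\rangle_0=-\pi_0(f_j\bar F)+O(N_jZ). \tag{S14}$$

By (S6), $\|\phi\circ\Phi^t-\phi\|_0^2\le4t(1+t/h)\pi_0(q)$ for $t\ge0$, so $\|\xi_1\|_0\lesssim\gamma^{1/2}N_j$. The exponential law satisfies $\mathbb E_a\,h^{-1}\int_0^a\varphi(t)dt=\mathbb E_a\varphi(a)$. All terms involving $\phi$ therefore cancel on average, leaving $\mathbb E_a\xi_1=\mathbb E_a(r\circ\Phi^a-r)$. As $F^+$ does not depend on $a$,
$$|\langle\xi_1,F\rangle_0|\le\|\xi_1\|_0Y+|\langle r,F^+\circ\Phi^{-a}-F^+\rangle_0|\lesssim N_j(\gamma^{1/2}Y+D). \tag{S15}$$
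The last step uses Lemma S2 and $\|F^+-\bar F\|_0\le D$.

### S3.4. Error due to momentum flips

*Orbits with $\ell\ge a$.* For each endpoint $b$ of the slice, let $\Gamma$ and $\Gamma'$ be the arcs of length $a$ just before and just after $b$. Outside the two arcs $\Gamma$, we have $T^0=\Phi^a$ and $\xi_2=0$.

Start in $\Gamma$ at distance $s$ from $b$. If $ua<s$, the first substep is accepted and the second flips, ending at distance $s-ua$. If $ua>s$, the first flips and the second is accepted, ending at distance $s+a-ua$. The final distance is $s-ua$ modulo $a$. So the final state is uniform on $\Gamma'$, whatever the starting point in $\Gamma$.

Consequently, $\xi_2$ integrates to zero over $\Gamma$, while $\mathbb E_uF^+\circ T^0$ is constant there. We may thus replace $F$ by $F-F^+\circ T^0$ when pairing with $\xi_21_{\{\ell\ge a\}}$.

The oscillation of $k$ on $\Gamma'$ is at most $\int_{\Gamma'}|r|+(a+2h)\sup_{\Gamma'}|\phi|$. By (S6),
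$$\int_\Gamma\xi_2^2\le c_a\Big\{\int_{\Gamma'}(r^2+hq)+h\phi(b)^2\Big\}.$$
Integrate over orbits, using $dE=|U_0'(b)|\,db$ in the last term. Lemma S1 and (S1) give
$$\|\xi_21_{\{\ell\ge a\}}\|_0^2\lesssim\|r\|_0^2+h\pi_0(q)+h\pi_0(|U_0'|\phi^2)\lesssim N_j^2/h.$$
On $\mathcal B$ we also have $|\xi_2|\le4m$. Hence (S10) and (S12) yield
$$|\langle\xi_21_{\{\ell\ge a\}},F\rangle_0|\lesssim N_j(h^{-1/2}X+D). \tag{S16}$$

*Orbits with $\ell<a$.* Since $g$ vanishes at both endpoints, $\oint g^2\le\ell^2\oint\dot g^2$. Put $Q=\oint U_0'^2w^2$. Integrating by parts with $|p|'=-U_0'$ gives $Q=\oint|p|(U_0''w^2+2U_0'ww')$, so
$$Q\le2\oint|p|(W''+K)w^2+4\oint p^2w'^2.$$
The part of $2K\oint|p|w^2$ where $|p|>8Ka^2$ is at most
$$\frac1{4\ell^2}\oint g^2\le\frac Q2+\frac12\oint p^2w'^2.$$
After absorbing $Q/2$, we obtain
$$Q\lesssim\oint\big(|p|W''w^2+p^2w'^2+K|p|w^21_{\{|p|\le8Ka^2\}}\big).$$
Integrated over orbits, the right side is at most $C(1+K^3a^4)N_j^2\le c_aN_j^2$, because $K^3h^4=1$. Moreover,
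$$\oint\xi_2^2\le4h^{-2}\oint k^2\le c_a\Big(Q+\oint p^2w'^2\Big).$$
Thus $\|\xi_21_{\{\ell<a\}}\|_0\le c_aN_j$ for fixed $a$.

Both $T^0$ and $\Phi^a$ preserve arc length, so $\oint\xi_2=0$. We may therefore subtract from $F$ the orbit average $c_E$ of $\bar F$. The function $\omega(t)=\oint(\bar F\circ\Phi^t-\bar F)^2$ is even and $2\ell$-periodic, which gives
$$\oint(\bar F-c_E)^2=\frac1{2\ell}\int_0^\ell\omega\le\frac1a\int_0^a\omega.$$
Lemma S2 and $\|F-\bar F\|_0=Z$ now imply
$$|\langle\xi_21_{\{\ell<a\}},F\rangle_0|\lesssim N_jD. \tag{S17}$$
Adding (S11) and (S13)–(S17) proves Proposition S1. ∎

## S4. Nonsmooth convex parts and ordinal parameters

### S4.1. Stability under a change of target

**Lemma S3.** *Let $\pi$ and $\tilde\pi$ be probability densities, and let $\mathcal E$ and $\tilde{\mathcal E}$ be their Dirichlet forms under the same parameters (2). Then*
$$|\mathcal E(f)-\tilde{\mathcal E}(f)|\lesssim d^2K^{3/2}\|\pi-\tilde\pi\|_1^{1/2}\|f\|_\infty^2.$$

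*Proof.* We may assume $0<t=\|\pi-\tilde\pi\|_1^{1/2}\le1$. Let $A$ be the set where both densities are positive and $|\log(\pi/\tilde\pi)|\le t$. Its complement has probability at most $2t$ under either density.

Run both samplers from stationarity with a common list of $n$ updates, equal initial momenta and maximally coupled initial positions. Except with probability $O\{(n+1)t\}$, they start together and both stay in $A$.

Suppose this happens and their decisions first differ at update $i$. One run accepts that proposal, so it too lies in $A$. The two values of $|p_j|-\Delta U$ then differ by at most $2it$, and each is within $2it$ of zero. By stationarity, $|p_j|$ in the first run is exponential and independent of its $\Delta U$, so this has probability at most $4it$.

The position paths thus agree except with probability $O\{(n+1)^2t\}$. Finally, $\mathcal E(f)$ is half the mean squared change of $f$ over an iteration, and $n/2$ is geometric with mean at most $2dK^{3/4}$. ∎

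### S4.2. Completion of the proof of Theorem 2

Let $\hat W_{j,n}(x)=\inf_y\{W_j(y)+n|x-y|\}$. The continuous convex functions $V+\sum_j\hat W_{j,n}$ increase to $U_0$, which is coercive because $e^{-U_0}$ is a log-concave density. By compactness, one of them already exceeds $\min U_0+1$ on a large sphere about a minimizer. Its negative exponential is then integrable.

Mollify $V$ and the $\hat W_{j,n}$ with even, compactly supported kernels at scale $n^{-2}$, and add $\theta_j^2/n$ to each separable term. This produces potentials $U_{0,n}$ of the kind treated in Section S2, with the same $\Lambda$. They converge pointwise to $U_0$, and they exceed the unmollified functions by Jensen's inequality.

Dominated convergence gives $\pi_{0,n}\to\pi_0$ in $L^1$, and likewise for $\pi_0$-almost every conditional density. By Fatou's lemma, $\liminf s_{j,n}\ge s_j$, so
$$\limsup_n\sum_j\pi_{0,n}(s_{j,n}<h/2)\le\beta.$$
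Two log-concave probability measures within total variation distance $1/2$ have optimal Poincaré constants that agree up to a universal factor (Milman, 2009, Theorems 1.5 and 5.5). Hence $\pi_{0,n}$ eventually has Poincaré constant at most $C\kappa/K$. Apply (S2) to $U_{0,n}+U_1$ and pass to the limit using Lemma S3. This proves (3). ∎

### S4.3. Proof of Corollary 1

Put $\alpha=\eta(Ld)^{1/2}\le1$ and $\Delta=V(\theta)-V([\theta])$. With $b=\nabla V([\theta])$,
$$0\le\Delta-b^{\mathsf T}(\theta-[\theta])\le\alpha^2/8,\qquad |b|^2\le2|\nabla V(\theta)|^2+L\alpha^2/2.$$
A uniform variable on $[-\eta/2,\eta/2]$ has moment generating function at most $e^{s^2\eta^2/24}$. Using this in the numerator and Jensen's inequality in the denominator gives
$$\mathbb E_{\pi_0}(e^{t\Delta}\mid[\theta])=\frac{\int_{\rm cell}e^{(t-1)\Delta}}{\int_{\rm cell}e^{-\Delta}}\le\exp\left\{\frac{(t-1)^2\eta^2|b|^2}{24}+\frac{(|t|+2)\alpha^2}8\right\}.$$
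For $t=\pm1/\alpha$, this is at most $\exp\{|\nabla V(\theta)|^2/(3Ld)+1/2\}$ at every point of the cell.

Exponentiating and integrating $V(\theta-y)\le V(\theta)-y^{\mathsf T}\nabla V(\theta)+L|y|^2/2$ shows that $\pi_0(e^{y^{\mathsf T}\nabla V})\le e^{L|y|^2/2}$. Averaging over Gaussian $y$ gives $\pi_0(e^{s|\nabla V|^2})\le(1-2sL)^{-d/2}$ for $0\le s<1/(2L)$. It follows that $\pi_0(e^{|\Delta|/\alpha})\le6$.

The embedded target is proportional to $e^{\Delta}\pi_0$. Clipping $\Delta$ to $[-\rho/2,\rho/2]$ changes it by at most $Ce^{-\rho/(2\alpha)}$ in $L^1$, and produces a target of the form (1) with $\beta=0$. By Theorem 2 and Lemma S3, the embedded target satisfies (3) with $\beta$ replaced by $Cd^2\kappa^{3/2}e^{-\rho/(4\alpha)}$.

For large $C_0$, the second term of (4) is at most $\zeta/2$. So is the first, after $\lceil C(\kappa/K)\log(2M/\zeta)\rceil$ iterations. ∎

## S5. Proof of Proposition 1

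Let $\omega(t)=1-\cos(2\pi t)$, and define
$$m(\theta)=\frac1d\sum_j\int_0^{\theta_j/\eta}\omega,\qquad y(\theta)=\frac1d\sum_j\omega(\theta_j/\eta).$$
Since $\omega^2+\omega'^2\lesssim\omega$,
$$|\nabla m|^2+|\nabla y|^2\lesssim\frac{y}{d\eta^2},\qquad \|\nabla^2m\|_{\rm op}+\|\nabla^2y\|_{\rm op}\lesssim\frac1{d\eta^2}.$$
Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that is even in its first argument, equals one on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. For $b>0$, set
$$V(\theta)=|\theta|^2/2+c_0\,b\,d\eta^2\,\chi(m/b,y/b).$$
On the support of the second term, $y\le2b$, so its Hessian has norm at most $Cc_0$. Choose $c_0\le1$ to make this at most $1/2$, and take $b=c_0/4096$. On the grid, $y=0$ and $m=\sum_j\theta_j/(d\eta)$. We may assume that $d\eta^2$, and hence $d$, exceeds a large constant, since otherwise the claim is vacuous.

Let $\nu\propto e^{-|\theta|^2/2}$ on the grid. Poisson summation shows that $\nu(e^{t\theta_j})\le e^{t^2/2}$ for all $t$, and that $\nu(\theta_j^2)\ge1/2$ for $\eta\le1$. By symmetry, the latter gives $\nu(e^{t\theta_j})\ge e^{t^2/8}$ for $|t|\le1$. The Paley–Zygmund inequality, applied to $\exp(t\sum_j\theta_j)$ with $t=32b\eta$, yields
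$$\nu(m\ge2b)\ge\tfrac14e^{-2048b^2d\eta^2}.$$
The second term of $V$ vanishes on this event, so the same quantity bounds the normalizing constant of $\pi$ relative to $\nu$ from below. Therefore
$$\pi(|m|\le b)\le4e^{-c_0bd\eta^2/2},\qquad \pi(|\theta_j|\ge b\eta d)\le8e^{-b^2d\eta^2}.$$

To pass from $m\ge0$ to $m<0$, the sampler must visit $\{|m|\le b\}$ or jump across it. A jump requires the updated coordinate to exceed $b\eta d$ in absolute value before or after the update. Under stationarity, the probability of either event within $n$ updates is at most $C(n+1)e^{-cd\eta^2}$.

Now start from $\pi(\cdot\mid m\ge0)$, which is at most $2\pi$ by symmetry. The probability of $m<0$ after $n$ updates is at most twice that bound, whereas $\pi(m<0)\ge1/2-Ce^{-cd\eta^2}$. ∎
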